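# Cascading Bandits: Competing with the Bayes-Optimal Learner under Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cascading bandits in which a learner orders $K$ Bernoulli arms in each round and pulls them until the first success. Regret counts the extra pulls relative to the best ordering. We ask how close a learner can come, without planning ahead, to the smallest possible Bayes regret. We propose two algorithms that compute only the posterior *price* of observing each arm once more. The Bayes regret of *O-Price* is at most $K^2$ times the optimum, for every prior, however correlated, and for all horizons at once. For a known horizon $T$, *O-Balance* attains the factor $O(K\log^2(KT))$ up to an additive constant, using only polynomially many posterior samples. Every algorithm that sees the prior only through polynomially many posterior samples loses a factor $\Omega(K/\log K)$ on some prior at horizon $K^7$. Both algorithms minimize over orderings. Polynomial-time versions of *O-Price* attain $2K^2$ for product priors with finitely supported marginals and $2K^3$ for any explicitly listed prior. The analysis of *O-Price* extends to classical bandits with correlated priors, with factor $K$, and to tabular episodic reinforcement learning.

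## 1 Introduction

In a cascading bandit, a list of arms is examined from the top and feedback ends at the first success (Kveton et al., 2015). Anonymous (n.d.) consider the version in which all arms are listed and every pull has a cost. They observe that it has *inherent exploration*: whatever the order, all arms are seen with probability at least some $p_{\text{all}}$. When $p_{\text{all}}>0$ and the means are distinct, their O-UCB and O-Greedy algorithms have bounded regret. In their experiments, the best algorithm changes with the regime.

Once regret is bounded, its growth rate no longer separates good algorithms from bad ones. Worst-case bounds also ignore what is known in advance:

- **Cognitive radio.** Channels used by the same transmitter have related occupancy rates, so sensing a poor channel may be the cheapest way to rank two good ones.
- **Carousel recommendation.** A user's interest in one genre predicts interest in others.

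A prior encodes such knowledge and determines a best learner, the Bayes-optimal policy. That policy solves a dynamic program over all future posteriors. We show that its regret can be matched, up to a factor depending only on $K$, without considering any future posterior.

### 1.1 Key Contributions

1. *O-Price* has at most $K^2$ times the optimal Bayes regret for every prior and horizon. There is no additive term and no dependence on gaps or $p_{\text{all}}$ (Theorem 1). Polynomial-time versions cover product priors with finitely supported marginals and explicitly listed priors (Theorem 2).
2. For algorithms limited to polynomially many posterior samples and polynomial horizons, the best worst-case factor is $K$ up to logarithms, when an additive constant is allowed (Theorems 3 and 4).
3. The guarantee of *O-Price* extends to problems with bounded losses, finitely many actions and finitely many data sources that are independent given the parameter (Theorem 5).
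4. Standard algorithms have no such guarantee. The factor is unbounded for Thompson sampling with two arms and can be exponential in $K$ for the posterior-greedy rule (Section 4).

### 1.2 Related Work

Besides the bounds of Anonymous (n.d.), worst-case regret $\tilde O(K^{3/2}\sqrt T)$ follows from work on series testing (Hu & Ghuge, 2026), for which Gupta et al. (2026) give a nearly matching lower bound. Degenne et al. (2018) quantify the value of free observations in classical bandits. These results, and the information-ratio bounds of Russo & Van Roy (2018), do not compare a learner with the best policy for a given prior.

For independent, discounted classical bandits, the Gittins index is optimal (Gittins, 1979). Constant-factor approximations are known for related problems (Guha et al., 2010; Farias & Madan, 2011), but they approximate the reward, which permits linear regret. Closest to our question, Guha & Munagala (2014) conjectured that Thompson sampling makes at most twice as many suboptimal pulls as any policy, and proved special cases, including two arms. Sellke & Valiant (2026) proved the conjecture for independent arms. We treat regret itself, correlated priors, and $K!$ actions with censored feedback. We know of no earlier multiplicative guarantee in this setting.

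Several ingredients have precedents. Inverse-cost randomization appears in Raghavan & Snir (1994) and Abe & Long (1999), and balanced accounts in Young (1994) and Abbasi-Yadkori et al. (2020). Ma & Tzamos (2023) study the purchase of information competitively. Running one learner on another's data is used by Li et al. (2011) and Joulani et al. (2013).

Section 2 gives the setup, Section 3 the algorithms and guarantees, and Section 4 the comparison with standard algorithms. Section 5 proves the two main upper bounds, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Problem Setup

An instance is $\nu=(p_1,\dots,p_K)\in[0,1]^K$, with $K\ge2$ and $q_i=1-p_i$. Given $\nu$, each pull of arm $i$ succeeds independently with probability $p_i$. In each round the learner chooses an ordering $\sigma$ and pulls arms in that order until one succeeds or none remain. Put

$$Q_m(\sigma)=\prod_{i<m}q_{\sigma_i},\qquad \mu(\sigma)=\sum_{m=1}^KQ_m(\sigma),\qquad \Delta(\sigma)=\mu(\sigma)-\min_\tau\mu(\tau).$$

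These are the probability of reaching position $m$, the expected number of pulls, and the suboptimality gap. All depend on $\nu$, and $0\le\Delta\le K-1$. For a set $F$ of arms, write $Q(F)=\prod_{i\in F}q_i$.

A policy $\pi$ that plays $\sigma(t)$ in round $t$ has regret

$$R_{\nu,\pi}(T)=\mathbb E_{\nu,\pi}\sum_{t\le T}\Delta(\sigma(t)).$$

The instance is drawn once from a prior $\Pi$, which may be any probability measure on $[0,1]^K$. The Bayes regret and its optimum are

$$R_{\Pi,\pi}(T)=\mathbb E_{\nu\sim\Pi}R_{\nu,\pi}(T),\qquad R^*_\Pi(T)=\inf_\pi R_{\Pi,\pi}(T).$$

The infimum is over all policies, which may depend on $\Pi$ and $T$. Randomized policies are mixtures of deterministic ones, so deterministic benchmarks suffice.

## 3 Proposed Algorithms

**A solvable case.** Suppose that only arm $j$ is unknown, the other arms have $p_i<1$, and the horizon is infinite. By inherent exploration, every policy eventually sees the whole outcome sequence of $j$. Policies differ only in what they pay for each outcome.

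Between two pulls of $j$ the posterior is fixed. Let $c$ be the least ratio, over orderings, of posterior regret to the probability of pulling $j$. Every round costs at least $c$ times that probability, so the next outcome costs at least $c$ in expectation. Repeating a minimizing ordering costs exactly $c$, and is therefore Bayes-optimal. This suggests pricing every arm in the same way.

**Prices.** An *offer* for arm $j$ is a pair $(\sigma,m)$ with $\sigma_m=j$. To *buy* it is to play $\sigma$ repeatedly, through the first round in which $j$ is pulled. These rounds form a *block* with *target* $j$. Let $\mathbb E_n$ denote expectation given the history before block $n$. The expected regret of the block is its *price*,

$$\mathbb E_n\left[\frac{\Delta(\sigma)}{Q_m(\sigma)}\right].\tag{1}$$

An offer is *admissible* if each of $\sigma_1,\dots,\sigma_{m-1}$ has already failed at least once. The likelihood then contains the factor $Q_m(\sigma)$, so the price is finite and the block ends almost surely. Offers with $m=1$ are always admissible and cost at most $K-1$.

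### 3.1 *O-Price* Algorithm

**Algorithm 1** (*O-Price*). For $n=1,2,\dots$:

1. For each arm $j$, find its cheapest admissible offer, with price $c_j$.
2. Draw a target $I_n$, choosing $j$ with probability $w_j\propto1/c_j$. If some price is zero, choose an arm with that price.
3. Buy the cheapest offer for $I_n$, and update the posterior with all observed outcomes.

**Theorem 1.** *For every prior $\Pi$ and every $T$,*
$$R_{\Pi,\text{O-Price}}(T)\le K^2R^*_\Pi(T).$$

The algorithm does not know $T$. Up to the factor $K^2$, it inherits the prior average of every regret bound for every algorithm, including algorithms designed for special structure in $\Pi$. There is also a frequentist consequence.

**Corollary 1.** *Fix a finite set $\Theta$ of instances, a horizon $T$, a policy $\pi$ and $\delta>0$. O-Price, run with a prior drawn from a suitable finite distribution over priors, has regret at most $K^2R_{\nu,\pi}(T)+\delta$ on every $\nu\in\Theta$.*

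Step 1 minimizes over orderings. A short list of offers suffices.

**Theorem 2.** *Step 1 can be restricted to at most $K$ explicitly constructed offers per arm so that, for every $T$, the Bayes regret is at most*

*(a) $2K^2R^*_\Pi(T)$ if $\Pi$ is a product measure;*

*(b) $2K^3R^*_\Pi(T)$ for arbitrary $\Pi$.*

*Step 1 then takes $\mathrm{poly}(K,L)$ arithmetic operations if each marginal in (a), or the whole prior in (b), is listed on at most $L$ points.*

### 3.2 *O-Balance* Algorithm

When $T$ is known, we replace (1) by the *capped price*

$$\mathbb E_n\big[\Delta(\sigma)\min\{T,1/Q_m(\sigma)\}\big].\tag{2}$$

**Algorithm 2** (*O-Balance*). Give each arm an account $x_j=0$. For $n=1,2,\dots$:

1. For each arm $j$, find the admissible offer with the least capped price $c_j$.
2. Add $y_n=\min_j(c_j-x_j)^+$ to every account.
3. Choose a target $I_n$ with $x_{I_n}\ge c_{I_n}$. Buy its offer, reset its account to zero, and update the posterior.

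**Theorem 3.** *For every prior $\Pi$, every $T$ and every $\varepsilon\in(0,1]$,*
$$R_{\Pi,\text{O-Balance}}(T)\le K(1+\ln T)\ln(K^2T/\varepsilon)\,R^*_\Pi(T)+\varepsilon.$$
*The same bound, with additive term $2\varepsilon$, holds when prices are estimated from $\mathrm{poly}(K,T,1/\varepsilon)$ posterior samples.*

### 3.3 A Lower Bound

An *$N$-sample policy* knows $K$ and $T$. Between rounds it may request independent draws of $\nu$ from its current posterior, at most $N$ in total. It has unlimited computation but no other access to the prior. This covers Thompson sampling, sample-based information-directed sampling, and tree search on sampled instances (Guez et al., 2012).

**Theorem 4.** *Let $K$ be sufficiently large, $T=K^7$ and $N\ge1$, and suppose that $k=\lceil6\log_2(NK)\rceil\le K-2$. For every $N$-sample policy $\pi$ there is a finitely supported prior $\Pi$ with*
$$R_{\Pi,\pi}(T)\ge K/50\qquad\text{and}\qquad R^*_\Pi(T)\le2k+3.$$

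For polynomial $N$ the ratio is $\Omega(K/\log K)$. At this horizon, Theorem 3 gives $O(K\log^2K)$.

### 3.4 Beyond Cascades

Consider $d$ *sources* whose laws depend on a parameter $\nu\sim\Pi$. Given $\nu$, all draws are independent. There are finitely many actions, each with a bounded loss $\Delta(a)\ge0$ depending on $\nu$. An action is a deterministic procedure that reads sources adaptively. It reads at least one source, and each at most once. The learner sees the values read.

Let $Q_j(a)$ be the probability that $a$ reads source $j$. Define *O-Price* as before, with $c_j=\min_a\mathbb E_n[\Delta(a)/Q_j(a)]$ and the convention $x/0=\infty$ for $x\ge0$.

**Theorem 5.** *Suppose that, under each $\nu$, each action has $Q_j(a)>0$ for at most $d'$ sources. Then O-Price has Bayes regret at most $dd'R^*_\Pi(T)$ for every $\Pi$ and $T$.*

For a classical $K$-armed bandit with bounded means, $d'=1$. Thus pulling each arm with probability inversely proportional to its posterior expected gap is within a factor $K$ of optimal under every prior.

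For an episodic decision process with $S$ states, $A$ actions, $H$ steps, a fixed initial state and finitely many reward values, take one source per step, state and action. Take the deterministic within-episode policies as actions. The factor is at most $(SAH)^2$.

## 4 Comparison with Standard Algorithms

The *posterior-greedy* rule plays an ordering of least posterior regret in each round. Its factor is governed by $p_{\text{all}}=\min_\sigma Q_K(\sigma)$.

**Proposition 1.** *If $p_{\text{all}}\ge\rho>0$ almost surely under $\Pi$, posterior-greedy has Bayes regret at most $R^*_\Pi(T)/\rho$. For some product prior with $\rho=2^{-K}$, its ratio to the optimum is at least $1/(8(K+1)\rho)$ in the limit $T\to\infty$.*

**Proposition 2.** *For $K=2$ and $0<\varepsilon\le1/4$, there is a product prior with $p_{\text{all}}\ge1/4$ and $R^*_\Pi(T)\le2\varepsilon$ for all $T$, on which Thompson sampling with the true prior has Bayes regret at least $1/8$.*

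So the greedy rule can pay too much by waiting for inherent exploration, and Thompson sampling can pay too much by ignoring it. The price (1) accounts for both costs.

## 5 Proofs of Regret Bounds

### 5.1 Running the Benchmark on the Learner's Data

We simulate the benchmark on outcomes that our learner has bought. The simulation is only a tool of the analysis.

Fix a deterministic policy $\pi$. Given $\nu$, draw independent $W_t(j)\sim\mathrm{Bernoulli}(p_j)$, and run $\pi$ with outcomes $W_t$ in round $t$. Let $\sigma(t)$ be its ordering and $N_t$ its number of pulls.

Run our learner for $T$ blocks, which cover at least $T$ rounds. Maintain a *shadow round* $t_n$, with $t_1=1$. The target $I_n$ is pulled exactly once in block $n$. If this is the first block of the current shadow round with that target, let the outcome of that pull be $W_{t_n}(I_n)$, and call this entry *revealed*. All other pulls use fresh independent outcomes. The shadow round advances by one once all entries that $\pi$ reads in it are revealed.

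Before block $n$, let $m_n$ be the first position of $\sigma(t_n)$ whose entry is unrevealed. Let $J_n$ be the arm in that position.

**Lemma 1.** *Given $\nu$, the learner's history has its correct law. Moreover:*

1. *$t_n$, $\sigma(t_n)$, $m_n$ and $J_n$ are determined by the history before block $n$.*
2. *$t_n\le n$ and $m_n\le N_{t_n}$.*
3. *$(\sigma(t_n),m_n)$ is an admissible offer for $J_n$.*

*Proof.* A shadow round is complete exactly when revealed entries show an initial run of failures ending in a success, or show $K$ failures. The next ordering of $\pi$ depends only on entries it has read, all of which are revealed. This proves (1).

Each pull of the learner therefore reads an unused independent outcome, selected according to the past. This gives the correct law.

A block completes at most one shadow round. In an incomplete round, all positions before $m_n$ hold revealed failures. This proves (2) and (3). □

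### 5.2 *O-Price* Regret Analysis

The next lemma also applies when Step 1 uses a restricted list of offers.

**Lemma 2.** *Let $\varphi(\sigma,m)\ge0$ be functions of $\nu$ such that*

*(i) before every block, $c_{\sigma_m}\le\mathbb E_n\varphi(\sigma,m)$ for every admissible $(\sigma,m)$;*

*(ii) $\sum_{m:Q_m(\sigma)>0}Q_m(\sigma)\varphi(\sigma,m)\le C\Delta(\sigma)$ for all $\sigma$ and $\nu$.*

*Then O-Price has Bayes regret at most $CKR^*_\Pi(T)$ for every $T$.*

*Proof.* The products $w_jc_j$ are equal for all $j$, including when some price is zero. Hence the conditional expected regret of block $n$ is

$$\sum_jw_jc_j=Kw_{J_n}c_{J_n}\le K\,\mathbb E_n\big[\mathbf 1\{I_n=J_n\}\,\varphi(\sigma(t_n),m_n)\big].$$

We used Lemma 1, condition (i), and the independence of $I_n$ and $\nu$ given the history.

When $I_n=J_n$, the entry at position $m_n$ of round $t_n$ becomes revealed. So each pair $(t,m)$ is charged at most once, and only if $t\le T$ and $m\le N_t$. The Bayes regret is therefore at most

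$$K\,\mathbb E\sum_{t\le T}\sum_{m\le N_t}\varphi(\sigma(t),m).$$

Given $\nu$ and $\sigma(t)$, the event $m\le N_t$ has probability $Q_m(\sigma(t))$. By (ii), the last display is at most $CKR_{\Pi,\pi}(T)$. Take the infimum over $\pi$. □

*Proof of Theorem 1.* Apply Lemma 2 with $\varphi(\sigma,m)=\Delta(\sigma)/Q_m(\sigma)$ and $C=K$. □

### 5.3 *O-Balance* Regret Analysis (Theorem 3)

The previous proof pays separately for every position that the benchmark reaches. Accounts grow in parallel, so now we pay only for the deepest one.

Count only the first $T$ rounds of each block. Their expected regret is at most the capped price, which is covered by the account being reset. Let $U_t$ be the sum of the increments $y_n$ over blocks with $t_n=t$. Then

$$R_{\Pi,\text{O-Balance}}(T)\le K\sum_{t\le T}\mathbb EU_t.\tag{3}$$

**The deepest position.** Define

$$Z_t=\Delta(\sigma(t))\min\{T,1/Q_{N_t}(\sigma(t))\}.$$

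Condition on $\nu$ and $\sigma(t)$. The event $1/Q_{N_t}>x$ requires reaching the first position with $Q_m<1/x$, so its probability is at most $1/x$. Integrating over $x\in[1,T]$ gives

$$\mathbb EZ_t\le(1+\ln T)\,\mathbb E\Delta(\sigma(t)).\tag{4}$$

By Lemma 1, $c_{J_n}\le\mathbb E_nZ_t$ on the event $t_n=t$.

**The growth of the accounts.** Arm $J_n$ has not been a target in the current shadow round, so its account contains all increments of that round. If $y_n>0$, no account exceeds its price after Step 2. The increments of the round so far then sum to at most $c_{J_n}$. In particular, $U_t\le K$.

Let $E_n$ be the event that the increments of shadow round $t$ first sum to more than $u$ at step $n$. These events are disjoint, and $E_n$ is determined before block $n$. On $E_n$ we have $u<c_{J_n}\le\mathbb E_nZ_t$. Therefore

$$u\,\mathbb P(U_t>u)\le\sum_n\mathbb E[\mathbf 1_{E_n}Z_t]\le\mathbb EZ_t.\tag{5}$$

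Integrating gives $\mathbb EU_t\le\delta+\ln(K/\delta)\,\mathbb EZ_t$ for $0<\delta\le K$. Take $\delta=\varepsilon/(KT)$ and combine this with (3) and (4).

**Sampled prices.** Put $\delta'=\varepsilon/(4KT)$ and $\beta=\varepsilon/(4K^2T^2)$. There are at most $K\cdot K!$ offers, and the integrand in (2) lies in $[0,KT]$. By Hoeffding's inequality, $O(K^5T^4\varepsilon^{-2}\log(KT/\varepsilon))$ fresh samples per block estimate all capped prices within $\delta'$, except with probability $\beta$.

For each arm, use the offer with the least estimate, and use that estimate plus $\delta'$ as its price $\hat c_j$. Always $\hat c_j\le K$. Include the samples in the history, which does not change the posterior.

When the estimates are accurate, $\hat c_j$ is at least the true capped price of the selected offer and at most $c_j+2\delta'$. So the right side of (3) increases by at most $KT^2\beta$, and (5) becomes

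$$\mathbb P(U_t>u)\le\frac{\mathbb EZ_t}{u-2\delta'}+T\beta\qquad(u>2\delta').$$

The total increase is at most $KT^2\beta+KT(2\delta'+KT\beta)\le\varepsilon$. □

## 6 Concluding Remarks

Current prices suffice to match the Bayes-optimal regret within a factor depending only on the number of arms. For sample-based learners at polynomial horizons, the worst-case factor is linear in $K$ up to logarithms and an additive constant.

We have not determined whether a rule without lookahead can replace $K^2$ by $O(K)$ uniformly in the horizon. Our lower bound uses correlated priors, and it remains open whether product priors admit a constant factor in polynomial time.

## References

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

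Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under review, n.d.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. *UAI*, 2018.

V. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Operations Research*, 2011.

J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 1979.

A. Guez, D. Silver, and P. Dayan. Efficient Bayes-adaptive reinforcement learning using sample-based search. *NeurIPS*, 2012.

S. Guha and K. Munagala. Stochastic regret minimization via Thompson sampling. *COLT*, 2014.

S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 2010.

A. Gupta, V. Nagarajan, R. Tan, and Z. Zhuo. Semi-bandit learning for k-of-n sequential testing. arXiv:2612.22510, 2026.

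T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

M. Ma and C. Tzamos. Buying information for stochastic optimization. *ICML*, 2023.

P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 1994.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

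N. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 1994.

## A Detailed Proofs

### A.1 Facts about Orderings

Fix $\nu$. Swapping positions $i$ and $i+1$ changes only $Q_{i+1}$. Hence moving $j=\tau_k$ up to position $l\le k$ gives an ordering $\tau'$ with

$$\mu(\tau')-\mu(\tau)=\sum_{i=l}^{k-1}Q_i(\tau)(p_{\tau_i}-p_j).\tag{6}$$

In particular, sorting by decreasing $p_i$ minimizes $\mu$.

Let $g_m(\sigma)=\max_{i\ge m}p_{\sigma_i}-p_{\sigma_m}$. For $j\notin F$, let $\lambda$ list the arms outside $F$ whose means exceed $p_j$, in decreasing order, and put

$$A(F,j)=\sum_iQ_i(\lambda)(p_{\lambda_i}-p_j).$$

**Lemma 3.**

*(a) $\Delta(\sigma)=\sum_mQ_m(\sigma)A(\{\sigma_1,\dots,\sigma_{m-1}\},\sigma_m)\ge\sum_mQ_m(\sigma)g_m(\sigma)$.*

*(b) $A(F,j)$ does not increase when $F$ grows.*

*(c) In (6), with $b=\tau_l$, we have $\Delta(\tau')\le2\Delta(\tau)+(K-1)Q_l(\tau)(p_b-p_j)^+$.*

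*Proof.* (a) Start from an optimal ordering. Move $\sigma_1$ to position 1, then $\sigma_2$ to position 2, and so on, applying (6) each time. For the inequality, keep only the first term of each $A$.

(b) For any list $\lambda$ of distinct arms outside $F$, the defining sum equals

$$1-\prod_iq_{\lambda_i}-p_j\sum_iQ_i(\lambda).$$

It does not decrease if we sort the list, delete the final arms with mean at most $p_j$, append the missing arms with larger mean, and sort again. So $A(F,j)$ is the maximum over all such lists, which proves (b).

(c) Assume $l<k$, since otherwise $\tau'=\tau$. Let $\tau''$ be $\tau$ with $b$ moved down to position $k-1$. By (6),

$$\sum_{i=l}^{k-1}Q_i(\tau)(p_{\tau_i}-p_b)=q_b\big(\mu(\tau)-\mu(\tau'')\big)\le\Delta(\tau).$$

The rest of the sum in (6) is $(p_b-p_j)\sum_{i=l}^{k-1}Q_i(\tau)$, which is at most $(K-1)Q_l(\tau)(p_b-p_j)^+$. □

### A.2 Proof of Theorem 2

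Call a set $F$ *usable* if each of its arms has failed before. For such a set, let $\mathbb E^F$ denote expectation under the posterior reweighted by $1/Q(F)$ and normalized.

In both parts, fix an admissible offer $(\sigma,m)$. Put $j=\sigma_m$ and $P=\{\sigma_1,\dots,\sigma_{m-1}\}$. Every $b\notin P$ satisfies

$$(p_b-p_j)^+\le g_m(\sigma).\tag{7}$$

**(a) Product priors.** The posterior is a product measure. Sort the arms by posterior mean $\bar p_i$. For every usable prefix $F$ of this order that omits $j$, including the empty prefix, construct one offer as follows. Re-sort $F$ by its means under $\mathbb E^F$, obtaining $\tau$. Then move $j$ to position $|F|+1$.

The reweighted measure is also a product. By Jensen's inequality, reweighting weakly increases the means in $F$, and it leaves the others unchanged. So $\tau$ is sorted by its means under $\mathbb E^F$. Since $\mu(\tau)$ is multilinear, $\tau$ minimizes $\mathbb E^F\Delta$.

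Take $F$ to be the longest prefix contained in $P$, and let $b\notin P$ be the next arm. After division by $Q(F)$, the right side of (6) has expectation at most $(K-1)(\bar p_b-\bar p_j)$, by independence. Since $Q(F)\ge Q_m(\sigma)$, the price of this offer is at most

$$\mathbb E_n\frac{\Delta(\tau)}{Q(F)}+(K-1)(\bar p_b-\bar p_j)\le\mathbb E_n\left[\frac{\Delta(\sigma)}{Q_m(\sigma)}+(K-1)g_m(\sigma)\right].$$

By Lemma 3(a), Lemma 2 applies with $C=2K-1$.

To evaluate a price, the only term that is not multilinear is the optimal cost. Write $i\prec a$ if $i$ precedes $a$ in the true optimal order, with ties broken by index. Then

$$\min_\tau\mu(\tau)=\sum_a\prod_{i\ne a}\big(1-p_i\mathbf 1\{i\prec a\}\big).$$

Given $p_a$, the factors in the $a$th product are independent. This gives the running time.

**(b) Arbitrary priors.** For a usable $F$, build $\tau^F$ one position at a time. If $D$ is the set already placed, append an arm $a\notin D$ minimizing $\mathbb E^F[Q(D)A(D,a)]$.

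Let $\sigma_i$ be the first arm of $\sigma$ outside $D$. Then $D$ contains all its predecessors in $\sigma$. By Lemma 3(a,b), $Q(D)A(D,\sigma_i)\le\Delta(\sigma)$. Each step thus contributes at most $\mathbb E^F\Delta(\sigma)$ to the sum in Lemma 3(a), and the last contributes zero. Hence

$$\mathbb E^F\Delta(\tau^F)\le(K-1)\,\mathbb E^F\Delta(\sigma).\tag{8}$$

Put $r_b=\mathbb E_n(p_b-p_j)^+$. For each $r\in\{r_1,\dots,r_K\}$ such that $F=\{b:r_b>r\}$ is usable, construct one offer for $j$. It moves $j$ to the position of the first arm of $\tau^F$ outside $F$. Since $j\notin F$, this is an upward move or no move, and the offer is admissible.

Take $r=\max_{b\notin P}r_b$. Then $F\subseteq P$, and $r\le\mathbb E_ng_m(\sigma)$ by (7). The arms ahead of $j$ lie in $F$, so the offer reaches $j$ with probability at least $Q(F)\ge Q_m(\sigma)$. By Lemma 3(c) and (8), its price is at most

$$2\,\mathbb E_n\frac{\Delta(\tau^F)}{Q(F)}+(K-1)r\le(K-1)\,\mathbb E_n\left[\frac{2\Delta(\sigma)}{Q_m(\sigma)}+g_m(\sigma)\right].$$

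Lemma 2 applies with $C=(K-1)(2K+1)\le2K^2$. For a listed prior, every expectation is a sum of at most $L$ terms. □

### A.3 Proof of Theorem 4

**The instances.** Put $\eta=K^{-4}$ and $\gamma=K^{-2}$. Then $T\eta\gamma=K$ and $T\eta^2=T\eta\gamma^2=1/K$.

An instance is given by $s\in\{0,1\}$ and $z\in\{0,1\}^{K-2}$. Two *main* arms have failure probabilities $\eta$ and $\eta(1+\gamma)$, in an order set by $s$. *Side* arm $j$ has failure probability $1$ if $z_j=0$, and $2\eta$ if $z_j=1$.

For a set $I$ of $k$ side arms and a function $h:\{0,1\}^I\to\{0,1\}$, the prior $\Pi_{I,h}$ draws $z$ uniformly and sets $s=h(z_I)$.

**The benchmark.** Put each arm of $I$ first for one round, followed by the main arms. Each such round has regret at most 2. Reading each outcome as $z_j$ recovers $s$, except with probability $2k\eta$.

Afterwards put the main arms first, in the inferred order. Positions beyond the second contribute at most $2K\eta^2$ per round. Thus the optimal Bayes regret is at most

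$$2k+2k\eta\cdot T\eta\gamma+2KT\eta^2\le2k+3.$$

**A reference prior.** Let $\Pi_0$ make all bits of $(s,z)$ independent and uniform. Put $d=\lfloor(K-2)/3\rfloor$. Stop after round $T$, or after the first round by which $d$ distinct side arms have been pulled, whichever is earlier.

Let $G$ be the sum of $g_m$ over all pulls up to this time. By Lemma 3(a), $\mathbb EG\le R_{\Pi,\pi}(T)$ under any prior $\Pi$. We claim that

$$\mathbb P_{\Pi_0}(G\ge d/8)\ge1/2-o(1).\tag{9}$$

Posterior samples are independent of the true instance given the history, so they count as internal randomness. Consider three events for the full run under $\Pi_0$.

- No round sees both main arms fail. This has probability at least $1-2/K$.
- If $d$ distinct side arms are pulled, at least $d/4$ of the first $d$ have $z_j=0$. Their bits are independent and fair, so this has probability at least $1-e^{-d/8}$.
- At most $T/2$ rounds start with the better main arm. Given $z$, the divergence between the two values of $s$ is at most $2T\cdot2\eta\gamma^2=4/K$. The two main arms cannot both start a majority of rounds. By Pinsker's inequality, this event has probability at least $1/2-o(1)$.

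Suppose that all three hold. Every pulled side arm then precedes a main arm, so pulling one with $z_j=0$ adds at least $1/2$ to $G$. If $d$ side arms are pulled, this gives $G\ge d/8$. Otherwise the run lasts $T$ rounds and $G\ge T\eta\gamma/2=K/2$. This proves (9).

**Hiding the correlation.** Draw $I$ and $h$ uniformly at random. The likelihood of a history factors as $\ell(s)\prod_{j\in D}\ell_j(z_j)$, where $D$ is the set of side arms pulled so far.

Generate posterior samples by rejection. Draw $z'$ from the product law proportional to $\prod_{j\in D}\ell_j$. Set $s'=h(z'_I)$, and accept with probability $\ell(s')/\max\ell$. For $\Pi_0$, use the same procedure with a fresh fair bit $s'$.

Reveal values of $h$ only when needed. The two experiments can then be coupled to agree, including their true instances, until two of the generated vectors agree on $I$. The true $z$ counts as one of these vectors.

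We bound the probability of such a collision in the reference experiment, where $I$ is independent of the run. Each trial is accepted with probability at least $1/2$. So there are at most $NK$ trials, except with probability $2/K$.

Before stopping, $|D|\le d$, and a new vector has fresh fair bits outside $D$. Its probability of agreeing on $I$ with a given earlier vector is therefore at most

$$\mathbb E\,2^{-|I\setminus D|}\le2^{-k}\left(1+\frac{k}{K-2}\right)^d\le(e^{1/3}/2)^k\le2^{-k/2}.$$

The first inequality follows by writing $2^{|I\cap D|}=\sum_{U\subseteq D}\mathbf 1\{U\subseteq I\}$.

The coupling thus fails before stopping with probability at most $2/K+(NK)^22^{-k/2}\le3/K$. By (9), the Bayes regret averaged over $(I,h)$ is at least $(1/2-o(1))\,d/8$. This exceeds $K/50$ for large $K$, and some $(I,h)$ attains at least the average. □

### A.4 Proof of Theorem 5

Use the construction of Section 5.1, with $W_t(j)$ drawn from source $j$. Let $a(t)$ be the benchmark's action. Let $J_n$ be the first source that it reads in round $t_n$ whose entry is unrevealed.

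Some price is always finite, because an action reads its first source surely. Blocks with finite price end almost surely. As before, $t_n\le n$, and $a(t_n)$ and $J_n$ are determined by the history.

Given $\nu$ and $a(t)$,

$$\mathbb E\sum_{j\text{ read in round }t}\frac{\Delta(a(t))}{Q_j(a(t))}\le d'\Delta(a(t)).$$

In particular, $c_{J_n}\le\mathbb E_n[\Delta(a(t_n))/Q_{J_n}(a(t_n))]$ is almost surely finite. The conditional expected regret of block $n$ is then at most $d\,w_{J_n}c_{J_n}$. Charge each read of the benchmark at most once, as in Lemma 2, and apply the last display. □

### A.5 Proof of Corollary 1

Let $\mathcal C\subset\mathbb R^\Theta$ be the convex hull of the regret vectors of *O-Price* over all priors on $\Theta$. On histories that its prior rules out, the algorithm may act arbitrarily.

Suppose that $\mathcal C$ misses the open set $\{x:x_\nu<K^2R_{\nu,\pi}(T)+\delta\text{ for all }\nu\}$. A separating hyperplane has a nonnegative normal, which we normalize to a prior $\Pi$. Every vector in $\mathcal C$ then has $\Pi$-average at least $K^2R_{\Pi,\pi}(T)+\delta$. This contradicts Theorem 1 for that prior. □

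### A.6 Proofs of Propositions 1 and 2

**Proposition 1.** Divide the greedy run into epochs, each ending once every arm has been pulled in it. Give the benchmark the first outcome of each arm in epoch $t$ as its outcomes for round $t$. Its ordering $\sigma(t)$ is determined before epoch $t$.

Each greedy round in that epoch has posterior regret at most that of $\sigma(t)$. Given $\nu$ and the past, the epoch has expected length at most $1/\rho$. Its expected regret is therefore at most $\mathbb E\Delta(\sigma(t))/\rho$. Sum over the first $T$ epochs.

For the lower bound, let $p_1=\dots=p_{K-1}=1/2$, and let $p_K$ be uniform on $\{0,3/4\}$. Then $p_{\text{all}}\ge2^{-K}$. Greedy leaves arm $K$ last until it is observed, which takes $2^{K-1}$ rounds on average. When $p_K=3/4$, each such round has regret between $1/4$ and $1/2$. So greedy's total Bayes regret is at least $2^{K-4}$.

A benchmark puts arm $K$ first for $K$ rounds. Afterwards it puts that arm first if it has ever succeeded, and last otherwise. Its regret is at most $K$ when $p_K=0$. When $p_K=3/4$, its regret is at most $4^{-K}\cdot\frac43 2^{K-1}\cdot\frac12\le1$. The ratio is thus at least $2^K/(8(K+1))$. □

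**Proposition 2.** Let $p_1=1/2$, and let $p_2$ be uniform on $\{0,1/2+\varepsilon\}$. A benchmark keeps arm 2 last until it succeeds, and then puts it first. It has no regret when $p_2=0$. Otherwise it pays $\varepsilon$ per round for at most four rounds on average. Its Bayes regret is at most $2\varepsilon$.

In the first round, with probability $1/4$, Thompson sampling puts arm 2 first while $p_2=0$. That round then has regret $1/2$. □
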